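# A Sharp νD Parameter Threshold for Annealed Gradient Descent with a Rough Random Readout

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Edmonds [1] studies the network $f_3(Wf_1(x))$, where $f_1$ and a random readout $f_3$ are frozen and only $W\in\mathbb R^{M'\times M}$ is trained. He asks how many parameters gradient descent (GD) needs to fit $D$ samples, and aims at $MM'=\Theta(D)$. No argument based on an eigenvalue floor can go lower, because the tangent kernel has rank at most $MM'$.

We find the exact answer, for an annealed form of GD, when the readout is Matérn with smoothness $0<\nu<1$. These readouts are set aside in [1] because they are too rough to differentiate. **Each sample costs $\nu$ parameters.**

More precisely, take separated, nearly isotropic unit features in dimension $M\lesssim D^{1/3}/\log D$, and labels bounded by $1-\nu$.

- If $MM'$ exceeds $\nu D$ by any fixed factor, annealed GD from a polynomially large initialization reaches error $e^{-D}$ in polynomially many steps.
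- If $MM'$ falls short of $\nu D$ by any fixed factor and the labels are random, no $W$ fits them. Every $W$ of polynomial norm has error at least $D^{-C}$.

So the algorithm succeeds down to the point where solutions cease to exist. For the exponential kernel, $\nu=1/2$, the threshold is $D/2$. The theorems also cover finite random Fourier feature readouts, which need $\mathrm{poly}(D)/\delta$ frozen features to reach error $\delta$.

**Scope.** The algorithm is not plain GD. It switches on the readout's frequencies gradually and adds a little noise. For the sharp constant it also reweights the squared residuals. With the ordinary squared loss we lose a factor $M$, which still allows $o(D)$ parameters.

**The mechanism.** Smoothing the readout solves a heat equation, so removing the smoothing lowers the loss at a rate set by a Laplacian. The traceless part of the Hessian is a random matrix with a strongly negative direction. Therefore either the Laplacian is large or GD has a negative direction to follow:

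$$
\boxed{\text{random Hessians}}\xrightarrow{\ \S5,\ \S6\ }\boxed{\text{annealing helps, or curvature is negative}}\xrightarrow{\ \S7\ }\boxed{\mathcal E\le\delta}
$$

| Statement | Where | Size condition |
|---|---|---|
| Convergence, squared loss | Theorem 3, $p=1$ | $M'>\nu D$ |
| Convergence, reweighted loss | Corollary 5 | $MM'>\nu D$ |
| No fit exists | Theorem 4 | $MM'<\nu D$ |

Each inequality must hold with a fixed multiplicative margin. The first two also need $M'\gtrsim M^2$, up to logarithms.

## 2 Setup and Notation

- $x_1,\dots,x_D\in\mathbb R^M$ are unit vectors (the outputs of $f_1$), $X=[x_1,\dots,x_D]$, and $S=X^TX$.
- We abbreviate $n=M'$ and $f=f_3$. The training error is $\mathcal E(W)=\sum_d(f(Wx_d)-y_d)^2$.
- We fix $\varepsilon\in(0,\frac12]$ and assume $0<\nu\le1-\varepsilon$. Constants $c,C,C_0,\dots$ depend only on $\varepsilon$ unless stated otherwise.
- The target error is $\delta\in(0,1)$, and $P=\max\{3,D,n,1/\nu,\log(1/\delta)\}$.
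- A *frame* is a matrix $V\in\mathbb R^{n\times M}$ with $V^TV=I$.
- A GOE matrix has off-diagonal variance 1 and diagonal variance 2. We write $A^\circ=A-\frac{\operatorname{tr}A}{n}I$.

**Definition 1 (Matérn readout).** Let $\pi$ be the law on $\mathbb R^n$ with density proportional to $(2+\|\omega\|^2)^{-\nu-n/2}$. For $F<\infty$ put
$$f(z)=F^{-1/2}\sum_{j=1}^F\big(\beta_j\cos\omega_j^Tz+\beta_j'\sin\omega_j^Tz\big),$$
with independent $\omega_j\sim\pi$ and $\beta_j,\beta'_j\sim\mathcal N(0,1)$. For $F=\infty$, let $f$ be the centered stationary Gaussian process with spectral measure $\pi$. Its covariance is the Matérn-$\nu$ kernel.

Write $\lambda=\|\omega\|^2/n$. The *smoothed readout* is
$$f_t(z)=\mathbb E_\xi f\big(z+\sqrt{t/n}\,\xi\big),\qquad \xi\sim\mathcal N(0,I_n).$$
Smoothing damps each frequency by $e^{-t\lambda/2}$, so $\partial_tf_t=\frac1{2n}\Delta f_t$. The variance it removes is $\psi(t)=\int(1-e^{-t\lambda})\,d\pi$.

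**Definition 2 (Annealed GD).** Put $\Lambda=n/((1+\varepsilon)\nu)$ and $\sigma_t=(1-\nu)\sqrt{\Lambda\psi(t)}$. For an integer $p\ge1$ define
$$r_d=\frac{f_t(Wx_d)-y_d}{\sigma_t},\qquad \Sigma=\sum_dr_d^2x_dx_d^T,\qquad \mathcal L(t,W)=\operatorname{tr}\Sigma^p .$$
With independent standard Gaussian matrices $\Xi_k$, iterate
$$t_k=t_0e^{-\theta k},\qquad W_{k+1}=W_k-\eta\,t_k\nabla_W\mathcal L(t_k,W_k)+\varsigma\sqrt{t_k}\,\Xi_k .$$

For $p=1$, $\mathcal L$ is a multiple of the squared error of the smoothed network. For larger $p$, its gradient weights sample $d$ by $x_d^T\Sigma^{p-1}x_d$. Finally, set
$$\Lambda_1=D,\qquad \Lambda_p=M^{2/p}\|X\|_{\rm op}^2\quad(p\ge2).$$

## 3 The Threshold

**Theorem 3 (Convergence).** *There is a constant $C_0$ with the following property. Let the data, the labels and $W_0$ be independent of $f$, and assume:*

- *(H1) $n\ge(1+\varepsilon)^2\nu\Lambda_p$;*
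- *(H2) $n\ge C_0p^2M^2\log P$;*
- *(H3) $|y_d|\le1-\nu$, and $\|W_0(x_d-x_{d'})\|\ge P^{C_0}$ for $d\ne d'$;*
- *(H4) $P^{C_0}/\delta\le F\le\infty$.*

*Take $t_0$ to be a suitable constant and $\eta,\theta,\varsigma$ as in (6). Let $K$ be the first index with $P^8t_K^\nu\le\delta$. Then $K\le P^{C_0}$, and with probability at least $1-C/P$, for all $k\le K$,*
$$\mathcal E(W_k)\le P^8t_0^\nu e^{-\nu\theta k},\qquad \|W_k-W_0\|_F\le P^{C_0}.$$
*In particular $\mathcal E(W_K)\le\delta$. The same holds if each gradient is replaced by an estimate with error at most $P^{-C_0}t_k^{-1/2}$, computed before $\Xi_k$ is drawn.*

Labels in any other bounded range are handled by rescaling $f$.

**Theorem 4 (Impossibility).** *Let $D\ge C$, $n\ge2$ and $Mn\le(1-\varepsilon)\nu D$. Let the labels be independent and uniform on $[-(1-\nu),1-\nu]$. For any $F$ and any $1\le B\le e^D$, with probability at least $1-2/D$,*
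$$\inf_{\|W\|_F\le B}\mathcal E(W)\ge(DB)^{-C}.$$
*If $F=\infty$, then almost surely no $W$ has $\mathcal E(W)=0$.*

**Corollary 5 (Sharp threshold).** *Fix $\nu$, and let constants depend on it. Let $D$ be large, $2\le M\le cD^{1/3}/\log D$ and $2\le M'\le D$. Suppose $\|X\|_{\rm op}^2\le(1+\varepsilon)D/M$ and $\|x_d-x_{d'}\|\ge D^{-3}$ for $d\ne d'$. Each statement below holds with probability $1-O(1/D)$.*

1. *Let $MM'\ge(1+\varepsilon)^4\nu D$, $|y_d|\le1-\nu$, $\delta\ge e^{-D}$ and $F\ge D^C/\delta$. Then annealed GD with $p=O(\log M)$, started at $D^{C_0+3}$ times a frame, reaches error $\delta$ within $D^C$ steps and stays in $\|W\|_F\le D^C$.*
2. *Let $MM'\le(1-\varepsilon)\nu D$ and let the labels be uniform. Then $\mathcal E\ge D^{-C'}$ throughout that ball.*

*Proof.* Choose $p\ge2$ minimal with $M^{2/p}\le1+\varepsilon$. Then $P=D$ and (H1)–(H4) hold in case 1. Case 2 is Theorem 4. ∎

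Independent uniform unit vectors satisfy both data conditions with probability $1-O(1/D)$.

**Remark 6.** Theorem 3 allows $\nu$ to shrink with $D$. Take $p=1$, $M=2$, $\varepsilon=\frac12$, $n=\lceil4C_0\log D\rceil$ and $\nu=n/(3D)$. Then $O(\log D)$ trained parameters suffice for any $\delta\ge e^{-D}$. The price is precision: the final scale $\sqrt{t_K}$ corresponds to about $\frac1{2\nu}\log_2(P^8/\delta)$ bits per weight.

In §§4–7 we assume (H1)–(H4). By (H2), $P$ is large and $M,p\le P$. Also $\nu\Lambda\le n\le\Lambda$ and $\Lambda\ge(1+\varepsilon)\Lambda_p\ge\|X\|_{\rm op}^2$.

## 4 Readout Analysis: Spectrum and Uniform Bounds

**Lemma 7 (Spectrum).** *For $n\ge2$:*

*(a) $\pi(\lambda>s)\le8s^{-\nu}$, $\ \pi(\lambda\le s)\le8s^{1-\nu}/\varepsilon$, and $1-\psi(t)\le8t^{-\varepsilon}/\varepsilon$ for $t\ge1$.*

*(b) For $t\le t_0$, $\psi(t)\asymp\pi(\lambda>1/t)\asymp t^\nu$ and $t\psi'(t)\asymp t^2|\psi''(t)|\asymp\nu t^\nu$, with constants depending on $\varepsilon$ and $t_0$.*

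*(c) $\nu\,\psi\,|\psi''|\ge(1-\nu)(\psi')^2$.*

*Proof.* The density of $\lambda$ is $\lambda^{-1-\nu}h(\lambda)$, where $h(\lambda)=h_\infty(1+\frac2{n\lambda})^{-n/2-\nu}$ is increasing. We have $e^{-2/\lambda}\le h/h_\infty\le\min(1,\lambda)$. Normalization then gives $\varepsilon\nu\le h_\infty\le8\nu$. Parts (a) and (b) follow by integration.

For (c), write
$$t^{-\nu}\psi(t)=\int_0^\infty(1-e^{-u})u^{-1-\nu}h(u/t)\,du,\qquad t^{1-\nu}\psi'(t)=\int_0^\infty e^{-u}u^{-\nu}h(u/t)\,du .$$
Both decrease in $t$. Hence $\nu\psi\ge t\psi'$ and $t|\psi''|\ge(1-\nu)\psi'$. Multiply these. ∎

Let $\hat\pi$ be the empirical law of the $\omega_j$, with $\hat\pi=\pi$ if $F=\infty$. Daniels' identity [2] says that the empirical distribution function $G$ of independent uniform variables satisfies $\mathbb P(\sup_uG(u)/u\ge P)=1/P$. So with probability at least $1-1/P$,
$$\hat\pi(\lambda>s)\le8Ps^{-\nu}\quad\text{for all }s>0.\tag{1}$$
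Let $f^\phi$ denote $f$ filtered by a Fourier multiplier $\phi(\omega)$.

**Lemma 8 (Suprema).** *Condition on frequencies satisfying (1). Let $|\phi|^2\le\min(1,\lambda/s)$ with $s\le e^{P^3}$. The supremum of $|f^\phi|$ over a fixed ball of radius $2e^P$ is at most $P^3s^{-\nu/2}$, both in expectation and with probability $1-e^{-P^4}$.*

*Proof.* The variance is at most $\frac1s\int_0^s\hat\pi(\lambda>u)\,du\le v:=CPs^{-\nu}$. The same computation bounds the variance of $f^\phi(z)-f^\phi(z')$ by $Cv\,(ns\|z-z'\|^2)^\nu$.

Thus the ball has metric entropy at most $CP^4+P^2\log(C/u)$ at radius $u\sqrt v$. Dudley's bound gives expectation at most $CP^2\sqrt v$. Gaussian concentration gives the tail. ∎

**Lemma 9 (Uniform bounds).** *There is a constant $C_2$ such that, with probability $1-C/P$, the following hold for all $z$ within $2e^P$ of some $W_0x_d$.*

*(a) $\|\nabla^jf_t(z)\|\le P^Ct^{(\nu-j)/2}$ for $1\le j\le6$ and $e^{-3P^2}\le t\le t_0$.*

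*Moreover, for each of any $e^P$ prescribed times $t$ in this range:*

*(b) $|f(z)-f_t(z)|\le P^3t^{\nu/2}$.*

*(c) The part of $f_t$ with $\lambda\le s_t:=P^{-C_2}/t$ has $j$-th derivative at most $P^{-10}t^{(\nu-j)/2}$, for $j=1,2$.*

*(d) The part of $f_t$ with $\lambda>P/t$ has $j$-th derivative at most $P^Ce^{-P/2}t^{(\nu-j)/2}$, for $j=0,1$.*

*Proof.* A partial derivative of $f_t$ of order $j\ge1$ has multiplier at most $C(n/t)^{j/2}\min(1,\sqrt{t\lambda})$. So does its derivative in $\log t$. Apply the expectation bound of Lemma 8 to both, integrate over $\log t$, and use Markov's inequality. This gives (a).

Parts (b) and (d) follow from the tail bound with $s=1/t$. For (c), the multiplier is at most $(ns_t)^{j/2}\min(1,\sqrt{\lambda/s_t})$, which gives the bound $P^{C-\varepsilon C_2/2}t^{(\nu-j)/2}$. Take $C_2$ large. ∎

Note that $t_K\ge e^{-3P^2}$. Where $\mathcal L\le2$ we have $\|r\|^2\le2M$ and $\|\Sigma\|^j\le2$ for $j\le p$. Also $|t^i\psi^{(i)}|\le C\psi$ for $i\le3$. By (a) and the chain rule, there is an integer $L$ with $P^4\le L\le P^{C_1}$ such that
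$$\big\|t^{j/2}\nabla_W^j(t\partial_t)^i\mathcal L\big\|\le L\qquad(1\le i+j\le3)\tag{2}$$
whenever $t_K\le t\le t_0$, $\|W-W_0\|_F\le e^P$ and $\mathcal L(t,W)\le2$.

## 5 A Frame of Low Curvature

The next lemma finds one frame that has small overlap with the gradients and very negative curvature against the Hessians. Its failure probability is small enough for a union bound over $W$.

**Lemma 10 (Frame lemma).** *Fix $\rho\in(0,1)$; constants here depend only on $\rho$. Assume $n\ge CpM$, $\nu\Lambda\le n\le\Lambda$ and $\|X\|_{\rm op}^2\le\Lambda$. Let $r,a,w'\in\mathbb R^D$ and $\Omega\in\mathbb R^{D\times D}$ be fixed, with*
$$\sum_dr_d^2x_dx_d^T\preceq I,\qquad a_dr_d\ge0,\qquad \|a\|\le1,\qquad a^Tr\le1,$$
$$0\preceq\Omega\preceq2p\operatorname{diag}(w'),\qquad 0\le w'_d\le1,\qquad \sum_dw'_d\le\Lambda,\qquad \operatorname{tr}\Omega\le2\Lambda .$$
*Let $g_d\sim\mathcal N(0,I_n)$ and $A_d\sim\mathrm{GOE}_n$ be independent, and put $\gamma(V)=(g_d^TVx_d)_d$. With probability at least $1-\exp(-cn^2/(p^2M))$, some frame $V$ satisfies*
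$$\gamma(V)^T\Omega\,\gamma(V)\le(1-\nu)^2\operatorname{tr}\Omega+\rho\Lambda,$$
$$\sum_da_d(Vx_d)^TA_d^\circ(Vx_d)\le-\sqrt n\,\big(2\sqrt{1-\nu}\;a^Tr-\rho\big).$$

*Proof.* Replacing $A_d^\circ$ by $A_d$ changes the second sum by $\sum_da_d\operatorname{tr}A_d/n$. This does not depend on $V$, and it exceeds $\rho\sqrt n/2$ in size with probability at most $e^{-cn^2}$. So we work with $\langle V,\mathcal AV\rangle$, where $\mathcal AV=\sum_da_dA_dVx_dx_d^T$ is self-adjoint.

Write $G=[g_1,\dots,g_D]$, $b=\sqrt{1-\nu}\,r$ and $\|u\|_\Omega^2=u^T\Omega u$. Choose a large integer $\ell$, then a small $c_0$, and put $\tau=c_0/\sqrt p$. Below, $O(\cdot)$ hides absolute constants. We reveal the randomness gradually, as in a block Lanczos process.

**The state.** We maintain a subspace $U\subset\mathbb R^n$ with $\dim U\le\tau^2n$, a current frame $V_k$ with columns in $U$, a vector $\zeta_k\in\mathbb R^D$, and a matrix $0\preceq\Pi\preceq I_D$ with $\operatorname{tr}\Pi\le\dim U$. Given what has been revealed:

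- The projection $G_\perp$ of $G$ to $U^\perp$ has independent $\mathcal N(0,I-\Pi)$ rows, in any orthonormal basis of $U^\perp$.
- The compressions of the $A_d$ to $U^\perp\oplus\operatorname{col}V_k$ are independent GOE matrices, independent of $G_\perp$.

Initially $U=0$ and $\Pi=0$. A *trial* begins by choosing any frame $V_0\perp U$, adding it to $U$, and drawing a fresh $\zeta_0\sim\mathcal N(0,I_D)$. It then makes $\ell$ steps.

**One step.** Let $h_d$ be the projection of $A_dV_kx_d$ to $U^\perp$. These are independent standard Gaussian vectors. Put
$$Z=-\frac{\nu}{\sqrt n}\operatorname{diag}(\zeta_k)X^T,\qquad Y=G_\perp Z-\sum_db_dh_dx_d^T+Y_0 .$$
Here $Y_0$ is auxiliary, with independent Gaussian rows of covariance $I-\frac{\nu^2}nXX^T-\sum_db_d^2x_dx_d^T$. This matrix is positive semidefinite, since the subtracted terms have norms at most $\nu$ and $1-\nu$. The rows of $Y$ have covariance
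$$\Gamma=I+\Big(Z^TZ-\tfrac{\nu^2}nXX^T\Big)-Z^T\Pi Z .$$
Abandon the trial if $\|\Gamma-I\|>\frac12$. Otherwise reveal $Y$ and set $V_{k+1}=Y(Y^TY)^{-1/2}$. Gaussian regression gives
$$G_\perp=Y\Gamma^{-1}Z^T(I-\Pi)+G',\qquad h_d=-b_dY\Gamma^{-1}x_d+h_d'.\tag{3}$$
The pair $(G',h')$ is independent of $Y$ and has independent, identically distributed centered Gaussian rows. The rows of $G'$ have covariance $I-\Pi'$. Since $\Pi'-\Pi$ has rank at most $M$, we have $\operatorname{tr}\Pi'\le\operatorname{tr}\Pi+M$.

Reveal the rows of $(G',h')$ along $V_{k+1}$. The vector $(g_d'^{\,T}V_{k+1}x_d)_d$ has law $\mathcal N(0,I-\Pi'\odot S)$. Add an independent $\chi\sim\mathcal N(0,\Pi'\odot S)$ and call the sum $\zeta_{k+1}$. It is standard Gaussian and independent of the previous state.

On the complement of $U\oplus\operatorname{col}V_{k+1}$, the matrix $Y$ vanishes, so $(G,h)=(G',h')$ there. Reveal the projection of $\mathcal AV_k$ to this complement. Add its columns and those of $V_{k+1}$ to $U$. A second regression, again on $M$ columns, restores the first property of the state. The second holds because the compressions of the $A_d$ to the old $U^\perp$ were not examined.

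We record three facts. The step adds at most $2M$ to $\dim U$ and to $\operatorname{tr}\Pi$. The new $\Pi$ depends only on the previous state, so it is independent of $\zeta_{k+1}$. And the columns of $\mathcal AV_k$ now lie in $U$, so
$$\langle V_j,\mathcal AV_k\rangle=0\qquad(j\ge k+2).\tag{4}$$

**Estimates.** Given the state at the start of the trial, each bound below fails with probability $O(e^{-c\tau^2n})$.

1. $\|Z^TZ-\frac{\nu^2}nXX^T\|\le\tau$. On a unit vector, this form is a sum of terms $\zeta_{k,d}^2-1$ with weights at most $1/n$ and total weight at most 1. Use Bernstein's inequality and a net of size $9^M$.
2. $n\operatorname{tr}Z^T\Pi Z=\nu^2\zeta_k^T(\Pi\odot S)\zeta_k=O(\tau^2n)$, and $\|\chi\|^2=O(\tau^2n)$. Indeed, $\Pi\odot S$ and $\Pi'\odot S$ lie between $0$ and $I$ and have trace at most $\tau^2n$.
3. $\|Y^TY/n-\Gamma\|=O(\tau)$, and $\sum_dw_d'\zeta_{k,d}^2=O(\Lambda)$.

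Hence $Q=\Gamma^{-1}(Y^TY/n)^{1/2}$ satisfies $\|Q-I\|=O(\tau)$. By (3),
$$\gamma(V_{k+1})_d=\zeta_{k+1,d}-\nu\zeta_{k,d}\,x_d^TQx_d-\sqrt n\,(\Pi ZQx_d)_d-\chi_d .$$
Using $\Omega\preceq2p\operatorname{diag}(w')\preceq2pI$ and $n\le\Lambda$, we obtain
$$\big\|\gamma(V_{k+1})-(\zeta_{k+1}-\nu\zeta_k)\big\|_\Omega=O(\tau\sqrt{p\Lambda})=O(c_0\sqrt\Lambda).$$

Also by (3), $\langle V_{k+1},\mathcal AV_k\rangle$ equals $-\sqrt n\sum_da_db_d\,x_d^TQx_d$ plus a centered Gaussian of variance at most 1. Reveal $\langle V_k,\mathcal AV_k\rangle$ when $V_k$ ceases to be current. It is a centered Gaussian of variance at most 2. So, with the same failure probability,
$$\langle V_{k+1},\mathcal AV_k\rangle=-\sqrt n\,(a^Tb+O(\tau)),\qquad \langle V_k,\mathcal AV_k\rangle=O(\tau\sqrt n).$$

**Conclusion.** The matrix $V=\ell^{-1/2}\sum_{k=1}^\ell V_k$ is a frame. By (4),
$$\langle V,\mathcal AV\rangle=-\sqrt n\,\big(2(1-1/\ell)\,a^Tb+O(\tau)\big).$$
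In $\|\cdot\|_\Omega$, the vector $\gamma(V)$ is within $O(c_0\sqrt{\ell\Lambda})$ of $\ell^{-1/2}\sum_{k=1}^\ell(\zeta_k-\nu\zeta_{k-1})$. The latter has law $\mathcal N(0,s^2I)$ with $s^2\le(1-\nu)^2+2/\ell$. By Gaussian concentration its norm is at most $s\sqrt{\operatorname{tr}\Omega}+O(c_0\sqrt\Lambda)$. For $\ell$ large and $c_0$ small, $V$ satisfies both required bounds.

So each trial fails with conditional probability at most $e^{-c\tau^2n}$, and uses at most $(2\ell+1)M$ dimensions. There is room for $\lfloor\tau^2n/((2\ell+1)M)\rfloor$ trials. All fail with probability at most $\exp(-cn^2/(p^2M))$. ∎

## 6 The Heat Equation Forces Progress (Fixed $W$)

Let $\mathcal G_s$ be generated by the part of the readout with $\lambda\le s$, together with any randomness independent of the readout. For finite $F$ it includes the set of indices with $\lambda_j\le s$.

**Proposition 11 (Static inequality).** *Fix $t\in[t_K,t_0]$ and put $s=s_t$. Let $W$ be $\mathcal G_s$-measurable with $\|W-W_0\|_F\le P^{C_0/2}$. Outside an event of probability $\exp(-cn^2/(p^2M))$, the following implication holds. If Lemma 9(c) holds at $t$ and $1-\frac\varepsilon4\le\mathcal L(t,W)\le1$, then some frame $V$ satisfies*
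$$t\,\partial_t\mathcal L\ \ge\ \tfrac t2\nabla_W^2\mathcal L[V,V]+c\nu .$$

*Proof.* **Step 1: an identity.** Put $z_d=Wx_d$, $w_d=x_d^T\Sigma^{p-1}x_d$ and $a_d=w_dr_d$. The gradient of $\operatorname{tr}\Sigma^p$ in $r$ is $2pa$, and $a^Tr=\mathcal L$. Write its Hessian in $r$ as $2p\,\Omega$.

For a frame $V$, let $v_d=Vx_d$, $u_d=\nabla f_t(z_d)^Tv_d$ and $H_d=\nabla^2f_t(z_d)$. The heat equation gives
$$\partial_tr_d=\frac{\operatorname{tr}H_d}{2n\sigma_t}-\frac{\psi'}{2\psi}r_d .$$
Since $\|v_d\|=1$, the traces of the $H_d$ cancel in the following difference:
$$\frac1p\Big(\partial_t\mathcal L-\tfrac12\nabla_W^2\mathcal L[V,V]\Big)=-\frac{u^T\Omega u}{\sigma_t^2}-\frac1{\sigma_t}\sum_da_d\,v_d^TH_d^\circ v_d-\frac{\psi'}\psi\mathcal L.\tag{5}$$

**Step 2: the hypotheses of Lemma 10.** Suppose $\mathcal L\le1$. Then $\Sigma\preceq I$, $w_d\le1$ and $\|a\|^2\le a^Tr\le1$. For $p=1$ we have $\Omega=I$, and we take $w_d'=1$.

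For $p\ge2$ take $w_d'=x_d^T\Sigma^{p-2}x_d\in[w_d,1]$. By Hölder's inequality, $\sum_dw_d'\le\|X\|_{\rm op}^2M^{2/p}\le\Lambda$. For any $u$, with $N=\sum_dr_du_dx_dx_d^T$,
$$u^T\Omega u=\sum_dw_du_d^2+2\sum_{j=0}^{p-2}\operatorname{tr}(\Sigma^jN\Sigma^{p-2-j}N).$$
By AM–GM in an eigenbasis of $\Sigma$, each trace lies between $0$ and $\operatorname{tr}(\Sigma^{p-2}N^2)$. Moreover $N^2\preceq\|\Sigma\|\sum_du_d^2x_dx_d^T$. So $0\preceq\Omega\preceq2p\operatorname{diag}(w')$. Finally $\Omega_{dd}\le w_d+2pr_d^2$, so by (H2), $\operatorname{tr}\Omega\le\Lambda+2pM\le(1+\rho)\Lambda$.

**Step 3: the high frequencies are nearly independent.** Let $f^+$ be the part of $f_t$ with $\lambda>s$, and $m_j=\int_{\lambda>s}\lambda^je^{-t\lambda}d\pi$. The density bounds in Lemma 7 give $m_0\ge c\nu t^\nu$, $m_1=(1-O(1/P))\psi'$ and $m_2=(1-O(1/P))|\psi''|$.

Collect, over all $d$, the quantities
$$\frac{f^+(z_d)}{\sqrt{m_0}},\qquad g_d=\frac{\nabla f^+(z_d)}{\sqrt{m_1}},\qquad A_d^\circ=\frac{(\nabla^2f^+(z_d))^\circ}{\sqrt{nm_2/(n+2)}} .$$
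Use coordinates in which a traceless GOE matrix is standard Gaussian. Given $\mathcal G_s$ and the frequencies, this is a centered Gaussian vector of dimension at most $P^3$. Each covariance entry is the real part of
$$\int_{\lambda>s}q(\omega)\,e^{-t\lambda}e^{i\omega^T(z_d-z_{d'})}\,d\hat\pi,$$
where $q$ is a polynomial of degree at most 4 with $|q|e^{-t\lambda}\le P^Ct^{-\nu}$. Also $ct^\nu\le\pi(\lambda>s)\le P^Ct^\nu$.

First take $\hat\pi=\pi$. For $d=d'$, rotation invariance gives exactly the identity covariance. For $d\ne d'$, integrate over the sphere $\|\omega\|^2=n\lambda$. Let $\mathsf u\in[-1,1]$ be the normalized coordinate along $z_d-z_{d'}$. Its density is unimodal, at most $\sqrt n$, and zero at $\pm1$. The conditional mean of $q$ given $\mathsf u$ is a polynomial of degree at most 4. One integration by parts therefore gains a factor $C/(\sqrt\lambda\,\|z_d-z_{d'}\|)$. Since $\lambda>P^{-C_2}/t_0$ and $\|z_d-z_{d'}\|\ge P^{C_0}/2$, the entry is at most $P^{-10}$.

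Now let $F<\infty$. Given $\mathcal G_s$, the remaining frequencies are independent samples of $\pi(\cdot\mid\lambda>s)$. Their number is binomial with mean at least $cFt_K^\nu\ge cP^{C_0-8}$. By the Chernoff and Hoeffding bounds, all entries are within $P^{-10}$ of their values under $\pi$, except with probability $e^{-P^3}$.

Thus the covariance is $I+E$ with $\|E\|_F\le2P^{-7}$. The density with respect to the standard Gaussian has second moment $\det(I-E^2)^{-1/2}\le2$. By Cauchy–Schwarz, an event of standard Gaussian probability $\alpha$ has probability at most $\sqrt{2\alpha}$.

Under the standard law, $r$, $a$ and $\Omega$ are determined by the values and $\mathcal G_s$, so they are independent of $(g_d,A_d^\circ)$. Lemma 10 therefore supplies a frame $V$ outside an event of the stated probability.

**Step 4: the constants.** Insert $V$ in (5). By Lemma 9(c), the frequencies below $s$ contribute only errors that we absorb into $C\rho$. The first term satisfies
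$$\frac{u^T\Omega u}{\sigma_t^2}\le\frac{\psi'\,((1-\nu)^2+C\rho)\Lambda}{(1-\nu)^2\Lambda\psi}\le(1+C\rho)\frac{\psi'}\psi .$$
For the second, use $n=(1+\varepsilon)\nu\Lambda$ and Lemma 7(c):
$$-\frac1{\sigma_t}\sum_da_dv_d^TH_d^\circ v_d\ge(2\mathcal L-C\rho)\sqrt{\frac{(1+\varepsilon)\nu|\psi''|}{(1-\nu)\psi}}\ge(2\mathcal L-C\rho)\sqrt{1+\varepsilon}\;\frac{\psi'}\psi .$$
So the right side of (5) is at least
$$\big[(2\sqrt{1+\varepsilon}-1)\mathcal L-1-C\rho\big]\,\psi'/\psi .$$
For $\mathcal L\ge1-\varepsilon/4$ and $\rho=\rho(\varepsilon)$ small, the bracket is at least $\varepsilon/4$. Finally $t\psi'/\psi\ge c\nu$ by Lemma 7(b). ∎

## 7 Along the Annealed Trajectory

With $L$ from (2), set
$$\eta=L^{-3},\qquad\theta=L^{-12},\qquad\varsigma=L^{-15},\qquad T=L^4.\tag{6}$$
Then $K\le4P^2/\theta$. Write $\mathcal L_k=\mathcal L(t_k,W_k)$. We work on the event that Lemma 9 holds at the times $t_k$ and $\|\Xi_k\|_F\le P^2$ for all $k\le K$.

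While $\mathcal L\le2$, step $j$ has length at most $\sqrt{t_j}$. Hence, up to the first time $\mathcal L$ exceeds 2,
$$\|W_k-W_j\|_F\le3\sqrt{t_j}/\theta\qquad(j\le k).\tag{7}$$

### 7.1 Freshness in frequency

The iterate $W_k$ depends on the readout, so Proposition 11 does not apply to it directly. A net of all reachable matrices at resolution $\sqrt{t_k}$ would be too large. Instead we locate $W_k$ using an earlier iterate that has not yet seen the relevant frequencies.

**Proposition 12 (Dichotomy).** *With probability $1-C/P$, the following holds for every $k\le K$. If $\mathcal L_j\le2$ for all $j\le k$ and $1-\frac\varepsilon5\le\mathcal L_k\le1-\frac\varepsilon{20}$, then at $(t_k,W_k)$,*
$$t\,\partial_t\mathcal L\ge P/L\qquad\text{or}\qquad\lambda_{\min}(t\nabla_W^2\mathcal L)\le-P/L .$$

*Proof.* Consider the *truncated run*, whose step $j$ uses only the part of $f_{t_j}$ with $\lambda\le P/t_j$. By Lemma 9(d), truncation changes $\sqrt{t_j}\,\nabla_W\mathcal L$ by at most $e^{-P/3}$ where $\mathcal L\le2$.

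Given the readout and a common current point, the next iterates of the two runs are Gaussians within total variation distance $e^{-P/3}/\varsigma$. So the runs can be coupled to agree until $\mathcal L$ first exceeds 2, except with probability $Ke^{-P/3}/\varsigma$. It suffices to treat the truncated run, which also satisfies (7).

Fix $k$ and put $s=s_{t_k}$. Let $j$ be the first index with $t_j<P/s$. Then $j\le k$. All steps before $j$ use only frequencies $\lambda\le s$, so $W_j$ is $\mathcal G_s$-measurable.

Since $t_j<P^{C_2+1}t_k$, (7) puts $W_k$ within $P^C\sqrt{t_k}$ of $W_j$, and within $3\sqrt{t_0}/\theta\le P^{C_0/2}$ of $W_0$. The intersection of these two balls has a $\mathcal G_s$-measurable net of mesh $L^{-3}\sqrt{t_k}$ and size at most $P^{CMn}$. By (H2),
$$(K+1)\,P^{CMn}\exp(-cn^2/(p^2M))\le1/P .$$
So Proposition 11 holds at all net points, for all $k$.

By (2), moving from $W_k$ to the nearest net point changes $\mathcal L$, $t\partial_t\mathcal L$ and $t\nabla_W^2\mathcal L$ by at most $L^{-2}$. Hence some frame satisfies $t\partial_t\mathcal L-\frac t2\nabla_W^2\mathcal L[V,V]\ge c\nu/2$ at $W_k$. If both alternatives failed, the left side would be at most $(1+M)P/L\le2P^{-2}$, because $\|V\|_F^2=M$. This is impossible, since $\nu\ge1/P$. ∎

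### 7.2 Descent and escape

Let $\mathsf g_k=\sqrt{t_k}\,\nabla_W\mathcal L(t_k,W_k)$. If $\mathcal L_k\le\frac32$, then (2) keeps $\mathcal L\le2$ along the step. Taylor's formula in $(\log t,W)$ gives
$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\eta2\|\mathsf g_k\|_F^2-\theta\,(t\partial_t\mathcal L)(t_k,W_k)+L^{-13}.\tag{8}$$
So a step raises $\mathcal L$ by at most $2L^{-11}$, and does not raise it under the first alternative of Proposition 12. For the second alternative we use the coupling argument of Jin et al. [3].

**Lemma 13 (Escape).** *Suppose $k+T\le K$, $\mathcal L_j\le1$ for $j\le k$, and $H=t_k\nabla_W^2\mathcal L(t_k,W_k)$ has least eigenvalue $-\mu\le-P/L$. Given the readout and the past, the probability that the noise bound holds and $\mathcal L_{k+T}>\mathcal L_k$ is at most $e^{-P/3}$.*

*Proof.* Call such a run *stuck*. Summing (8) over a stuck run gives $\eta\sum_j\|\mathsf g_j\|_F^2\le4L^{-7}$. Since $\eta T=L$, Cauchy–Schwarz keeps the run within $3L^{-3}\sqrt{t_k}$ of $W_k$. On that ball, $t_j\nabla_W^2\mathcal L(t_j,\cdot)=H+O(L^{-2})$ for $k\le j\le k+T$, by (2).

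Fix all the noise except the coordinate of $\Xi_k$ along a bottom eigenvector of $H$. Take two stuck runs in which this coordinate differs by $h$. At time $k+1$ they differ by $\varsigma h\sqrt{t_k}$ along that eigenvector.

The difference is then multiplied by $T-1$ matrices of the form $I-\eta H+O(\eta L^{-2})$. Their product differs from $(I-\eta H)^{T-1}$ by $O(1/L)(1+\eta\mu)^{T-1}$ in norm. As $\eta\mu T\ge P$,
$$\tfrac12\varsigma|h|\,e^{P/2}\le6L^{-3}.$$
So the stuck values of this standard Gaussian coordinate lie in an interval of length at most $e^{-P/3}$. ∎

### 7.3 Proof of Theorem 3

**Initialization.** Let $\varphi_d=f_{t_0}(W_0x_d)$ and $\kappa=1-\psi(t_0)+1/P$. By Step 3 of Proposition 11, with probability $1-C/P$ the frequencies are such that $\varphi$ is Gaussian with covariance at most $\kappa I$. (The frequencies below $s_{t_0}$ have total mass at most $P^{-10}$, by Lemma 7(a) and Markov's inequality.)

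Gaussian concentration and a net of size $9^M$ then give, with probability $1-C/P$ and with absolute constants,
$$\|\varphi\|^2=O(\kappa(D+n)),\qquad\|\operatorname{diag}(\varphi)X^T\|_{\rm op}^2=O\big(\kappa(\|X\|_{\rm op}^2+n/M)\big).$$
Use the first bound for $p=1$ and the second for $p\ge2$. In both cases the Schatten $2p$-norm of $\operatorname{diag}(\varphi)X^T$ is $O(\sqrt{\kappa\Lambda})$. That of $\operatorname{diag}(y)X^T$ is at most $(1-\nu)\sqrt{\Lambda_p}$. Hence
$$\mathcal L_0^{1/2p}\le\psi(t_0)^{-1/2}\Big((1+\varepsilon)^{-1/2}+O(\sqrt\kappa/\varepsilon)\Big).$$
By Lemma 7(a), a large constant $t_0=t_0(\varepsilon)$ gives $\mathcal L_0\le1-\varepsilon/10$.

**Induction.** Discard the failure events of Proposition 12 and Lemma 13. Their total probability is at most $C/P$. Call $k$ a *checkpoint* if $\mathcal L_k\le1-\varepsilon/10$ and $\mathcal L_j\le1$ for all $j\le k$. Time 0 is a checkpoint. From a checkpoint $k<K$ there are three cases.

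- If $\mathcal L_k<1-\varepsilon/5$, then $k+1$ is a checkpoint by (8).
- If the first alternative of Proposition 12 holds, then $k+1$ is again a checkpoint by (8).
- If the second holds, then $\mathcal L$ rises by at most $2L^{-7}$ during the next $T$ steps. Either the run ends first, or $k+T$ is a checkpoint by Lemma 13.

Thus $\mathcal L_k\le1$ for all $k\le K$, and so $\|r\|^2\le M$. By Lemma 9(b),
$$\mathcal E(W_k)\le2M\sigma_{t_k}^2+2DP^6t_k^\nu\le P^8t_k^\nu .$$
The movement bound is (7).

**Inexact gradients.** Couple the inexact run with the exact one, as in Proposition 12. They disagree with probability at most $KP^{-C_0}/\varsigma\le1/P$. The constants were chosen in the order $t_0,\rho,C_1,C_2,C_0$, so there is no circularity. ∎

**Corollary 14 (Forward passes suffice).** *Under (H1)–(H4), the conclusion of Theorem 3 can be achieved with $P^C$ evaluations of the unsmoothed network at randomly perturbed weights.*

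*Proof.* Adding $\sqrt{t/n}\,\Xi$ to $W$ adds $\sqrt{t/n}\,\xi$ to $z_d$, with $\xi\sim\mathcal N(0,I_n)$. Let $J=f(z_d+\sqrt{t/n}\,\xi)-f(z_d)$. Then $f_t(z_d)=f(z_d)+\mathbb EJ$ and $\nabla f_t(z_d)=\sqrt{n/t}\;\mathbb E[J\xi]$.

For $\|\xi\|\le P$, Lemma 9(a,b) gives $|J|\le P^Ct^{\nu/2}$. The contribution of $\|\xi\|>P$ to each expectation is a filtered field with multiplier at most $e^{-P}\min(1,\sqrt{t\lambda})$, so it is negligible by Lemma 8. By Hoeffding's inequality, polynomially many samples give the accuracy required by Theorem 3 wherever $\mathcal L\le2$. That is all the coupling uses. ∎

## 8 Below the Threshold: Fundamental Limits

*Proof of Theorem 4.* The hypothesis implies $n,1/\nu\le D$. Lemma 8 uses none of (H1)–(H4), so it applies with $P=D$. Put $u=(DB)^{-C}$, and define $t$ by $D^5t^{\nu/2}=u$. Then $t\ge e^{-D^3}$.

With probability at least $1-1/D-e^{-D}$, on the ball of radius $B$ we have $|f-f_t|\le D^3t^{\nu/2}$ and $\|\nabla f_t\|\le CD^4t^{(\nu-1)/2}$. On this event, moving $W$ by $\sqrt t$ changes each output by at most $u$.

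Cover $\|W\|_F\le B$ by a $\sqrt t$-net of size at most
$$(3B/\sqrt t)^{Mn}\le(3B)^D(D^5/u)^{(1-\varepsilon)D}.$$
If some $W$ in the ball has $\mathcal E(W)\le u^2$, then at some net point every label is within $2u$ of its output. For one net point this has probability at most $(2u/\varepsilon)^D$. The total is at most $(6BD^5u^\varepsilon/\varepsilon)^D\le e^{-D}$ for $C$ large.

For $F=\infty$, Kolmogorov's criterion makes $f$ locally Hölder of every order below $\nu$. So the image of $W\mapsto(f(Wx_d))_d$ has Hausdorff dimension at most $Mn/\nu<D$. It is Lebesgue null. ∎

## 9 Related Work and Literature Positioning

**Convergence with few parameters.** Song et al. [4] prove convergence with $\tilde O(D^{3/2})$ parameters. Montanari and Zhong [5] and Bombari, Amani and Mondelli [6] obtain a well-conditioned tangent kernel with $\tilde O(D)$. Tsipory et al. [7] analyze noisy training far from initialization, still through the smallest kernel eigenvalue. All these arguments need at least $D$ parameters.

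**Memorization below $D$.** Park et al. [8] and Vardi, Yehudai and Shamir [9] construct sublinear memorizers with high-precision weights. The latter ask whether standard training algorithms can find such networks. Our result concerns a variant of that question, since we count only trained parameters and anneal the loss.

| Work | Parameters | How the weights are found |
|---|---|---|
| [4] | $\tilde O(D^{3/2})$ | GD |
| [5], [6] | $\tilde O(D)$ | linearization at initialization |
| [8], [9] | $O(D^{2/3})$, $\tilde O(\sqrt D)$ in total | explicit construction |
| Corollary 5 | $(1+O(\varepsilon))\nu D$ trained, and this is optimal | annealed GD, frozen Matérn readout |

The architectures differ, so the table compares counts only.

**Closest mathematics.** Subag [10] introduced descent along the edge of the Hessian spectrum in spin glasses. Montanari and Subag [11] extended it to smooth Gaussian systems of equations, where a differential equation gives the error reached, up to $o(D)$. Formally inserting a power-law covariance in their equation predicts our constant $\nu$. For $M=p=1$, Lemma 10 is an edge bound of their type. New here are the matching of the algorithmic and existence thresholds for every $\nu\in(0,1)$, geometric convergence across many scales, and the treatment of one readout shared by all samples.

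**Borrowed ideas.** The dimension count in §8 is the classical one for fractional Brownian fields [12]. Gradual unsmoothing is graduated optimization [13], and the estimator in Corollary 14 is that of Nesterov and Spokoiny [14]. Shrinking a residual with one random layer after another resembles sparse regression codes [15]. Lemma 10 uses Gaussian conditioning in the manner of Bolthausen [16]. Edmonds [1, Remark 38] considers fresh randomness and rejects it because GD moves continuously in space. Proposition 12 finds it in frequency instead.

## 10 What Is and Is Not Proved

**Proved**, under the hypotheses of §3:

1. Geometric decay of the training error, including cases where the tangent kernel is singular at every step.
2. A matching lower bound, so that $\nu D$ is the exact first-order threshold.
3. An implementation that uses only forward passes of the original network.

**Not proved:**

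1. **Plain GD.** We use smoothing and noise, and for the sharp constant a reweighted loss. Conjecture C4 of [1] is not settled here.
2. **Exactly zero error.** The target $\delta$ is fixed in advance. For finite $F$ the readout is smooth, so with $MM'<D$ almost all labels admit no exact fit.
3. **A small network overall.** The frozen readout has more than $D$ parameters.
4. **Other regimes.** We need $M'\gtrsim M^2$, up to logarithms, and polynomially large initial separation.
5. **Generalization.** The results concern training error only.

## 11 Open Problems

1. Does the ordinary squared loss attain $MM'=(1+o(1))\nu D$?
2. Can (H2) be weakened to allow $M\asymp M'$?
3. Can a decaying step size replace explicit smoothing when $F$ is finite?
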